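\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Convergence Conditions for Plug-and-Play Ishikawa Methods\\
with Pseudo-Contractive Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-contractive denoisers are far less constrained than non-expansive ones. Wei, Chen and Li combined them with the Ishikawa process, but their convergence theorems for half-quadratic splitting (PnPI-HQS) and forward-backward splitting (PnPI-FBS) need a $k$-strictly pseudo-contractive denoiser with $k$ small enough. This paper determines the exact conditions. We prove that PnPI-HQS converges for every Lipschitz pseudo-contractive denoiser, every proper closed convex fidelity term and every penalty parameter, whenever a fixed point exists. For PnPI-FBS with a $\gamma$-cocoercive fidelity gradient, the step size range grows from $\lambda\le2\gamma(1-k)$ to $\lambda\le2\gamma/(1+k)$, which includes $k=1$ and cannot be enlarged. Convergence is strong in finite dimension, with no compactness assumption, and a residual rate of optimal order holds in every Hilbert space. Conversely, a Lipschitz denoiser on a finite-dimensional space makes PnPI-HQS stable for all least-squares fidelity terms only if it is pseudo-contractive. The composite mappings in these results need not be pseudo-contractive for any inner product. The proofs rest on an extension of Ishikawa's theorem to degenerate Bregman distances.
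\end{abstract}

\section{Introduction}\label{sec:intro}

In an inverse problem, a signal $u$ in a real Hilbert space $V$ is to be estimated from a noisy observation $f$ of $Ku$, where $K$ models the degradation. A standard estimate is a solution of
\begin{equation}\label{eq:model}
\min_{u\in V}\ F(u)+G(u),
\end{equation}
with a regularizer $F$ and a convex fidelity term $G$, for instance $G(u)=\frac12\|Ku-f\|^2$. Splitting methods access $F$ only through its proximal operator $\Prox_F(y)=\arg\min_x F(x)+\frac12\|x-y\|^2$. Plug-and-play (PnP) methods \cite{VBW} put a denoiser $D$ in the place of this operator. Half-quadratic splitting (HQS) and forward-backward splitting (FBS) then become fixed point problems for
\begin{equation}\label{eq:T}
T_{\rm HQS}=D\circ\Prox_{G/\beta},\qquad T_{\rm FBS}=D\circ(I-\lambda\nabla G),
\end{equation}
where $\beta>0$ is a penalty parameter and $\lambda\ge0$ is a step size. Constraints on $D$ tend to reduce its denoising quality, so one wants the weakest constraint under which these problems can be solved. Earlier work follows two main lines.

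The first line equips the denoiser with a potential. Hurault et al.\ \cite{HLP} built denoisers that are proximal operators of non-convex functions, Wei et al.\ \cite{CoCo} treated cocoercive conservative denoisers, and Hurault \cite{Hur} allowed annealed noise levels. These results need a symmetric Jacobian.

The second line imposes a metric inequality on $D$ and no symmetry. Ryu et al.\ \cite{Ryu} used a contractive residual $I-D$, and Pesquet et al.\ \cite{PRTW} used firmly non-expansive denoisers. Wei, Chen and Li \cite{WCL} went much further with $k$-pseudo-contractive denoisers, $0\le k\le1$. Here $k=0$ means non-expansive, and $k=1$ means only that $I-D$ is monotone. They applied the Ishikawa process \cite{Ish} to \eqref{eq:T}, and called the resulting methods PnPI-HQS and PnPI-FBS. For a $\gamma$-cocoercive $\nabla G$, their Theorems 3.5 and 3.6 state convergence on a compact convex set if
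\begin{equation}\label{eq:old}
k\le\frac{2\gamma+1}{2\gamma+2}\quad\text{(HQS)},\qquad\qquad \lambda\le2\gamma(1-k)\quad\text{(FBS)}.
\end{equation}
For $\gamma=0$, as with Poisson noise, the first condition is $k\le\frac12$. Both conditions exclude $k=1$ (unless $\lambda=0$), although the best constrained denoiser in \cite{WCL} is the one trained with $k=1$. They come from a composition rule, which in the strict case is also a result of Bartz, Dao and Phan \cite[Proposition 2.5]{BDP}. We know of no better conditions for these two methods, and the composition rule itself cannot be improved (Section \ref{ex:grad}).

Two further comparisons are in order. First, the fixed points of $T_{\rm HQS}$ correspond to the zeros of the monotone operator $I-D+\partial G/\beta$. They can therefore be computed by a different algorithm, Tseng's method \cite{Tseng}, with a proximal parameter tied to the Lipschitz constant of $I-D$; see \cite{BPRT} for its use with learned operators. This says nothing about iterations of the mappings \eqref{eq:T}.

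Second, several of our tools have a history. The mapping $I-T_{\rm HQS}$ is a normal map in the sense of Robinson \cite{Rob92}. Our first Lyapunov function is of Lur'e--Postnikov type, as used for continuous-time neural networks by Forti and Tesi \cite{FT}; see also Xia and Wang \cite{XW} for projected flows. Inequality \eqref{eq:A1} below is an instance of the monotonicity of pairs of operators, for which Le, Dao and Th\'era \cite{LDT} developed proximal point methods. The three-point calculation in Lemma \ref{lem:descent} is in the spirit of the methods of Nemirovski \cite{Nem} and Nesterov \cite{Nes}. Their analyses need an operator that is a continuous function of the primal point. Here the primal point is $\Prox_{G/\beta}(u)$, and in general it does not even determine the residual $u-Tu$. We overcome this with a second Lyapunov function, built from an averaged residual.

\medskip\noindent\textbf{Contributions.} We leave the algorithms of \cite{WCL} unchanged and prove the following.
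\begin{itemize}
\item PnPI-HQS converges for all Lipschitz pseudo-contractive denoisers and all proper closed convex $G$ (Theorem \ref{thm:hqs}). PnPI-FBS converges for $\lambda\le2\gamma/(1+k)$ and all $k\in[0,1]$ (Theorem \ref{thm:fbs}).
\item Both results follow from an extension of Ishikawa's theorem (Theorem \ref{thm:main}). It admits constant step sizes and gives a dimension-free rate of optimal order. For piecewise affine problems it gives linear convergence (Corollary \ref{cor:linear}).
\item The new conditions are necessary. Beyond the bound on $\lambda$ the iterates can diverge (Section \ref{ex:lambda}). Moreover, \emph{each} Lipschitz denoiser that violates our assumption has an unstable fixed point for some least-squares problem (Theorem \ref{thm:converse}).
\end{itemize}

Section \ref{sec:rel} identifies the property that the mappings \eqref{eq:T} inherit from the denoiser. Section \ref{sec:conv} contains the convergence theorems and Section \ref{sec:nec} their converse. Examples are collected in Section \ref{sec:ex}, and Section \ref{sec:concl} lists what remains open. The proofs are in the Appendix.

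\section{Relatively Pseudo-contractive Mappings}\label{sec:rel}

For $k\in[0,1]$, define a quadratic form on $V\times V$ by
\begin{equation}\label{eq:q}
q_k(y,x)=\|y\|^2-\|x\|^2-k\|y-x\|^2 .
\end{equation}
A denoiser $D:V\to V$ is \emph{$k$-pseudo-contractive} if
\begin{equation}\label{eq:pc}
q_k(Dx-Dy,\,x-y)\le0\qquad\forall x,y\in V.
\end{equation}
It is \emph{pseudo-contractive} if this holds with $k=1$, and \emph{strictly pseudo-contractive} if it holds with some $k<1$. Throughout, Lipschitz constants denoted by $L$ satisfy $L\ge1$. A mapping $M$ is $\gamma$-cocoercive if $\ip{Mx-My}{x-y}\ge\gamma\|Mx-My\|^2$, and $m$-strongly monotone ($m>0$) if $\ip{Mx-My}{x-y}\ge m\|x-y\|^2$.

The conditions \eqref{eq:old} serve to make $T$ pseudo-contractive. We ask for less: the residual $I-T$ is tested against a gradient mapping instead of the identity.

\begin{definition}\label{def:rel}
Let $\psi:V\to\R$ be convex and differentiable, with a non-expansive gradient $Q=\nabla\psi$. Let $C\subset V$ be nonempty, closed and convex, let $T:C\to C$, and write $A=I-T$. We say that $T$ is \emph{pseudo-contractive relative to $Q$}, with constants $L\ge1$ and $c\ge0$, if for all $u,v\in C$,
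\begin{align}
\ip{Qu-Qv}{Au-Av}&\ge c\|Au-Av\|^2,\label{eq:A1}\\
\|Tu-Tv\|&\le L\|Qu-Qv\|.\label{eq:A2}
\end{align}
\end{definition}

The choice $Q=I$, $c=0$ gives the $L$-Lipschitz pseudo-contractive mappings. In general $Q$ need not be injective; it may be the projection onto a convex set.

Both mappings in \eqref{eq:T} have the form $D\circ(I-\nabla H)$ with $H$ convex. For FBS, $H=\lambda G$. For HQS, $H$ is the Moreau envelope of $G/\beta$. The next two lemmas describe such compositions.

\begin{lemma}\label{lem:comp}(proof in Appendix \ref{app:comp})
Let $D$ be $L$-Lipschitz and $k$-pseudo-contractive. Let $H:V\to\R$ be convex with an $\ell$-Lipschitz gradient, where $(1+k)\ell\le2$. Then $T=D\circ(I-\nabla H)$ is pseudo-contractive relative to
\[
Q=I-k\nabla H,
\]
with constants $L$ and $c=\frac{1-k}{2}$. If $k\ell<1$, then $Q$ is $(1-k\ell)$-strongly monotone.
\end{lemma}

\begin{lemma}\label{lem:demi}(proof in Appendix \ref{app:demi})
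Under the assumptions of Lemma \ref{lem:comp}, $I-T$ is demiclosed at zero: if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.
\end{lemma}

\section{Convergence of the algorithms}\label{sec:conv}

Starting from $u^0\in C$, the Ishikawa process for $T:C\to C$ is
\begin{equation}\label{eq:ish}
v^n=(1-\beta_n)u^n+\beta_nTu^n,\qquad u^{n+1}=(1-\alpha_n)u^n+\alpha_nTv^n .
\end{equation}
PnPI-HQS and PnPI-FBS are \eqref{eq:ish} with $T=T_{\rm HQS}$ and $T=T_{\rm FBS}$. The denoiser and the parameters $\beta,\lambda$ are fixed during the iteration. We always assume
\begin{equation}\label{eq:steps}
0\le\alpha_n\le\beta_n\le1,\qquad\sum_n\alpha_n\beta_n=\infty .
\end{equation}
Ishikawa \cite{Ish} proved strong convergence when, in addition, $\beta_n\to0$, $C$ is compact, and $T$ is Lipschitz and pseudo-contractive.

Let $T$ be as in Definition \ref{def:rel}, and let
\[
B(x,y)=\psi(x)-\psi(y)-\ip{Qy}{x-y}
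\]
be the Bregman distance of $\psi$. We first study a single step. For $u\in C$ and $0\le a\le b\le1$ with $b>0$, put
\begin{equation}\label{eq:one}
r=Au,\qquad v=u-br,\qquad u^+=(1-a)u+aTv,\qquad d=\frac{\sqrt{2B(u,v)}}{b}.
\end{equation}

\begin{lemma}\label{lem:descent}(proof in Appendix \ref{app:descent})
We have $d\le\|r\|$, and $\|Tz-Tz'\|\le Lbd$ for all $z,z'$ on the segment $[u,v]$. For every $p\in\Fix(T)$,
\begin{equation}\label{eq:descent}
B(u^+,p)\le B(u,p)-ac\|Av\|^2-ab\Big(\frac{1-b^2L^2}{2}\,d^2-b\,d\,\|r\|\Big).
\end{equation}
\end{lemma}

When $Q=I$ we have $d=\|r\|$, and \eqref{eq:descent} is Ishikawa's inequality. In general $d$ can be much smaller than $\|r\|$. The bracket can then be negative however small $b$ is, and it does not control the residual. But a small $d$ also means that $T$ is almost constant on $[u,v]$, which forces the residual to shrink. To use this when $a$ is much smaller than $b$, we average the residual over a part of the segment:
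\begin{equation}\label{eq:R}
R_b(u)=u-\int_0^1T\Big(u-\frac{\theta b}{L}Au\Big)\,d\theta,\qquad u\in C,\ b\in[0,1].
\end{equation}

\begin{lemma}\label{lem:res}(proof in Appendix \ref{app:res})
With the notation \eqref{eq:one}, the following hold.
\begin{enumerate}
\item[(1)] For $0\le s\le\frac1{16}$, we have $\frac{31}{32}\|r\|\le\|R_s(u)\|\le\frac{33}{32}\|r\|$. The function $s\mapsto s\|R_s(u)\|^2$ is non-decreasing on $[0,\frac1{16}]$.
\item[(2)] If $b\le\frac1{16L^2}$, then $\|R_b(u^+)\|^2\le(1-\frac a4)\|R_b(u)\|^2+4aL^4d^2$.
\item[(3)] If $a=b\le\frac1{4L}$, then $\|Au^+\|^2\le(1-b)\|r\|^2+\frac{25}{16}bL^2d^2$.
\end{enumerate}
\end{lemma}

A weighted sum of the two lemmas gives a Lyapunov function, and hence the following extension of Ishikawa's theorem.

\begin{theorem}\label{thm:main}(proof in Appendix \ref{app:main})
Let $T:C\to C$ be pseudo-contractive relative to $Q$ with constants $L$ and $c$, and let $\Fix(T)\ne\emptyset$. Let $u^n$ be generated by \eqref{eq:ish}--\eqref{eq:steps}. Suppose that one of the following conditions holds for all $n\ge n_0$, and define $\kappa$ accordingly:
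\begin{enumerate}
\item[(S1)] $\beta_{n+1}\le\beta_n\le\frac1{16L^2}$, and $\kappa=\frac1{128L^4}$;
\item[(S2)] $\alpha_n=\beta_n=b$ for a constant $b\le\frac1{4L}$, and $\kappa=\frac1{10L^2}$;
\item[(S3)] $Q$ is $m$-strongly monotone, $\beta_n\le\min\{\frac1{4L},\frac{\sqrt m}8\}$, and $\kappa=\frac m3$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(i)] For all $p\in\Fix(T)$ and $j\ge n_0$,
\begin{equation}\label{eq:sum}
\sum_{n\ge j}\alpha_n\Big(\frac c4+\kappa\beta_n\Big)\|u^n-Tu^n\|^2\le\|u^j-p\|^2,
\qquad\sup_{n\ge j}\|u^n-p\|\le3L\|u^j-p\|.
\end{equation}
\item[(ii)] If $\{u^n\}$ is relatively compact, in particular if $\dim V<\infty$ or $C$ is compact, then $u^n$ converges strongly to a fixed point of $T$.
\item[(iii)] Let $I-T$ be demiclosed at zero. Then there is $u^*\in\Fix(T)$ such that every subsequence along which $u^n-Tu^n\to0$ converges weakly to $u^*$. If $c>0$ or $\liminf\beta_n>0$, then $u^n-Tu^n\to0$ and $u^n\rightharpoonup u^*$ along the whole sequence.
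\end{enumerate}
\end{theorem}

In particular, in every Hilbert space we have the rate
\begin{equation}\label{eq:rate}
\min_{n_0\le n\le N}\|u^n-Tu^n\|^2\le\frac{\dist(u^{n_0},\Fix(T))^2}{\sum_{n=n_0}^N\alpha_n(\frac c4+\kappa\beta_n)} .
\end{equation}
We now state the main results, in which $C=V$.

\begin{theorem}\label{thm:hqs}(proof in Appendix \ref{app:pnp})
Let $D$ be $L$-Lipschitz and $k$-pseudo-contractive, with any $k\in[0,1]$. Let $G:V\to(-\infty,\infty]$ be proper, closed and convex, let $\beta>0$, and assume $\Fix(T_{\rm HQS})\neq\emptyset$. Let the step sizes satisfy \eqref{eq:steps} and one of the following:
\begin{enumerate}
\item[(a)] $\beta_n$ is non-increasing and $\lim\beta_n<\frac1{16L^2}$;
\item[(b)] $\alpha_n=\beta_n=b$ for a constant $b\le\frac1{4L}$;
\item[(c)] $\beta_n\to0$, and either $k<1$ or $G$ has a Lipschitz gradient on $V$.
\end{enumerate}
Then PnPI-HQS satisfies conclusions (i)--(iii) of Theorem \ref{thm:main} with $c=\frac{1-k}2$, for some $n_0$ and $\kappa>0$ independent of $u^0$. In particular, $u^n$ converges to a fixed point from every $u^0$ if $\dim V<\infty$. In any Hilbert space it converges weakly to a fixed point if $k<1$ or $\liminf\beta_n>0$.
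\end{theorem}

\begin{theorem}\label{thm:fbs}(proof in Appendix \ref{app:pnp})
Let $D$ be $L$-Lipschitz and $k$-pseudo-contractive, with any $k\in[0,1]$. Let $G:V\to\R$ be convex with a $\gamma$-cocoercive gradient, $\gamma>0$. Assume
\begin{equation}\label{eq:new}
0\le\lambda\le\frac{2\gamma}{1+k}
\end{equation}
and $\Fix(T_{\rm FBS})\ne\emptyset$. Let the step sizes satisfy \eqref{eq:steps} and one of (a), (b), or
\begin{enumerate}
\item[(c$'$)] $\beta_n\to0$, and either $k<1$ or $\lambda<\gamma$.
\end{enumerate}
Then all conclusions of Theorem \ref{thm:hqs} hold for PnPI-FBS.
\end{theorem}

\begin{table}[htbp]
\centering
\caption{Conditions for convergence with a $k$-pseudo-contractive denoiser.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
& Wei, Chen and Li \cite{WCL} & This paper\\
\midrule
PnPI-HQS & $k\le(2\gamma+1)/(2\gamma+2)$ & every $k\le1$\\
PnPI-FBS & $\lambda\le2\gamma(1-k)$ & $\lambda\le2\gamma/(1+k)$\\
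PnPI-FBS, $k=1/2$ & $\lambda\le\gamma$ & $\lambda\le4\gamma/3$\\
PnPI-FBS, $k=1$ & not covered & $\lambda\le\gamma$\\
Step sizes & $\beta_n\to0$ & vanishing or constant\\
Rate & none & \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table \ref{tab} compares the conditions. For $k<1$, cases (c) and (c$'$) admit every step size sequence allowed in \cite{WCL}. The polynomially decaying sequences used in the experiments there also satisfy (a), so they are admissible for $k=1$ without knowledge of $L$. The compact setting of \cite{WCL} is covered too. Indeed, if $T$ maps a compact convex set $C$ into itself, the proof of Lemma \ref{lem:comp} uses $D$ only on $(I-\nabla H)(C)$, and Theorem \ref{thm:main}(ii) applies.
\end{remark}

ReLU networks are piecewise affine, with finitely many polyhedral pieces. For a least-squares $G$ the same is then true of both mappings in \eqref{eq:T}, and the rate improves.

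\begin{corollary}\label{cor:linear}(proof in Appendix \ref{app:linear})
In Theorem \ref{thm:hqs} or Theorem \ref{thm:fbs}, suppose that $\dim V<\infty$, that $T$ is piecewise affine, and that (b) holds. Then there are $u^*\in\Fix(T)$ and $\rho<1$ such that $\|u^n-u^*\|=O(\rho^n)$.
\end{corollary}

\section{Necessity of the assumptions}\label{sec:nec}

One may ask whether some property weaker than \eqref{eq:pc} would do. We show that none does, if the method is to be stable for all fidelity terms. Call $p\in\Fix(T)$ \emph{stable} if for every $\varepsilon>0$ there is $\delta>0$ with the following property: whenever \eqref{eq:ish} is started at any index $j$ from a point with $\|u^j-p\|\le\delta$, we have $\|u^n-p\|\le\varepsilon$ for all $n\ge j$.

\begin{theorem}\label{thm:converse}(proof in Appendix \ref{app:converse})
Let $\dim V<\infty$, let $D:V\to V$ be any Lipschitz mapping, and fix step sizes satisfying \eqref{eq:steps} with $\beta_n\downarrow0$.
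\begin{enumerate}
\item[(1)] For each $\beta>0$, the following are equivalent:
\begin{itemize}
\item $D$ is pseudo-contractive;
\item for every proper closed convex $G$, all fixed points of PnPI-HQS are stable;
\item the same holds for every $G(u)=\frac12\|Ku-f\|^2$ with $K$ invertible.
\end{itemize}
\item[(2)] For each $k\in[0,1]$, $\gamma>0$ and $\lambda=2\gamma/(1+k)$, the following are equivalent:
\begin{itemize}
\item $D$ is $k$-pseudo-contractive;
\item for every convex $G$ with a $\gamma$-cocoercive gradient, all fixed points of PnPI-FBS are stable;
\item the same holds for every $G(u)=\frac12\|Ku-f\|^2$ with $K$ invertible and $\|K\|^2\le1/\gamma$.
\end{itemize}
\end{enumerate}
\end{theorem}

Thus the constraint targeted by the training strategy of \cite{WCL} is exactly the one that a general-purpose denoiser needs in PnPI-HQS.

\section{Examples}\label{sec:ex}

The first example shows that our results are outside the reach of Ishikawa's theorem. The others show that they are sharp. In those, $T$ is multiplication by a number $z$ on $\R$ or on $\mathbb C\cong\R^2$, and \eqref{eq:ish} reads
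\begin{equation}\label{eq:mult}
u^{n+1}=\big(1+\alpha_n(z-1)(1+\beta_nz)\big)u^n .
\end{equation}

\subsection{No inner product makes the composition pseudo-contractive}
Let $V=\R^2$, $\Omega(u_1,u_2)=(-u_2,u_1)$ and $D=I+\Omega$. Let $G$ be the indicator function of $\{u_2\ge0\}$. Then $D$ is pseudo-contractive and $T=T_{\rm HQS}$ fixes $0$, so Theorem \ref{thm:hqs} applies. Suppose that $I-T$ is monotone for the inner product $\ip{X\cdot}{\cdot}$, with $X$ symmetric positive definite. On the upper half-plane $I-T=-\Omega$, so the symmetric part of $X\Omega$ is semidefinite. It has trace zero, so it vanishes, and $X$ is a multiple of $I$. But $u=(-2,-1)$ gives $u-Tu=(0,1)$ and $\ip{u-Tu}{u}=-1$, a contradiction.

\subsection{The bound on $\lambda$ is sharp}\label{ex:lambda}
Let $V=\R$, $G(u)=u^2/(2\gamma)$ and $\lambda>2\gamma/(1+k)$, so that $\lambda/\gamma-1>\frac{1-k}{1+k}$. The denoiser $Du=-su$, $s>0$, is $k$-pseudo-contractive if and only if $(1-k)s\le1+k$. We can therefore choose it with $z=s(\lambda/\gamma-1)>1$. By \eqref{eq:mult}, $|u^n|\to\infty$ for every $u^0\neq0$ and all step sizes satisfying \eqref{eq:steps}.

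\subsection{The gradient structure is essential}\label{ex:grad}
The proofs in \cite{WCL} use only that the inner mapping $P$ is $\theta$-averaged, and require $k\le1-\theta$. No argument based on averagedness alone can do better. Let $0<\theta<1$ and $1-\theta<k<1$. On $\mathbb C$, the mapping $P=1-\theta+\theta e^{it}$ is $\theta$-averaged, and $D=(e^{-i\theta t}-k)/(1-k)$ is $k$-pseudo-contractive. For small $t\ne0$, the product $z=DP$ satisfies
\[
\operatorname{Re}z=1+\frac{\theta t^2}{2}\Big(\frac{\theta}{1-k}-1\Big)+O(t^4)>1 .
\]
If $\beta_n\to0$, the factors in \eqref{eq:mult} eventually have modulus at least $1+\alpha_n(\operatorname{Re}z-1)/2$. From then on, every nonzero iterate is driven to infinity.

\subsection{The rate and the constant step size have the right order}
Take $G=0$, so that $T=D$ in both methods. Fix $N$ with $S=\sum_{n\le N}\alpha_n\beta_n\ge\frac12$, and let $z=1+i\omega$ with $\omega^2=1/(2S)$. This denoiser is pseudo-contractive and $\sqrt2$-Lipschitz. The factor in \eqref{eq:mult} has real part $1-\omega^2\alpha_n\beta_n$. Hence $|u^n|\ge(1-\omega^2S)|u^0|=|u^0|/2$ for $n\le N$, and
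\[
\min_{n\le N}|u^n-Tu^n|^2\ge\frac{|u^0|^2}{8\sum_{n\le N}\alpha_n\beta_n}.
\]
So for $k=1$ the order of \eqref{eq:rate} in $N$ cannot be improved. Next, take $z=-L$ and $\alpha_n=\beta_n=b\ge1/L$. The factor in \eqref{eq:mult} is then at least $1$. So the bound in (b) is optimal up to a factor of at most $4$.

\section{Conclusion}\label{sec:concl}

PnPI-HQS does not need a strictly pseudo-contractive denoiser, and the exact step size bound for PnPI-FBS is $2\gamma/(1+k)$. Both facts come from measuring progress by a Bregman distance adapted to the fidelity term. In finite dimension, the resulting assumptions on the denoiser are also necessary for stability.

Two questions are left open, both for $k=1$. When $G$ has no Lipschitz gradient in HQS, or $\lambda=\gamma$ in FBS, our proof needs $\beta_n$ to be eventually non-increasing. In infinite dimension with $\beta_n\to0$ and no compactness, we obtain weak convergence only along subsequences with vanishing residual. We do not claim that the powers of $L$ in (S1) or in $\kappa$ are optimal.

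\appendix
\section*{Appendix}
\section{Proofs to Lemmas and Theorems}

We use three standard facts; see \cite[Theorem 18.15 and Proposition 12.30]{BC}.
\begin{itemize}
\item For $\ell>0$, the gradient of a convex differentiable function is $\ell$-Lipschitz if and only if it is $\frac1\ell$-cocoercive.
\item For $\psi$ as in Definition \ref{def:rel},
\begin{equation}\label{eq:B}
\tfrac12\|Qx-Qy\|^2\le B(x,y)\le\tfrac12\|x-y\|^2 .
\end{equation}
\item The Moreau envelope $H$ of a proper closed convex function $g$ is convex and differentiable, and $\nabla H=I-\Prox_g$ is non-expansive.
\end{itemize}
By \eqref{eq:A2}, a mapping $T$ as in Definition \ref{def:rel} is $L$-Lipschitz, and $A$ is $2L$-Lipschitz.

\subsection{Proof to Lemma \ref{lem:comp}}\label{app:comp}
\begin{proof}
Put $P=I-\nabla H$, so that $Q=(1-k)I+kP$. For $u,v\in V$ let $y=u-v$, $x=Pu-Pv$ and $t=Tu-Tv$. Then $Au-Av=y-t$ and $Qu-Qv=(1-k)y+kx$. Since $\nabla H$ is $\frac{1+k}2$-cocoercive and $y-x=\nabla H(u)-\nabla H(v)$,
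\begin{equation}\label{eq:qP}
q_k(y,x)=2\ip{y}{y-x}-(1+k)\|y-x\|^2\ge0 .
\end{equation}
By \eqref{eq:pc}, $q_k(t,x)\le0$. Expanding the squares gives the identities
\begin{align*}
2\ip{(1-k)y+kx}{y-t}-(1-k)\|y-t\|^2&=q_k(y,x)-q_k(t,x),\\
\|(1-k)y+kx\|^2-\|x\|^2&=(1-k)\,q_k(y,x).
\end{align*}
Both right-hand sides are non-negative. The first identity yields \eqref{eq:A1} with $c=\frac{1-k}2$. The second yields $\|t\|\le L\|x\|\le L\|Qu-Qv\|$, which is \eqref{eq:A2}.

By \eqref{eq:q} and \eqref{eq:qP}, $\|x\|\le\|y\|$, so $P$ and $Q$ are non-expansive. Finally, $\ip{Qu-Qv}{y}\ge(1-k\ell)\|y\|^2$ and $k\ell\le\frac{2k}{1+k}\le1$. Hence $\psi=\frac12\|\cdot\|^2-kH$ is convex, and the last claim follows too.
\end{proof}

\subsection{Proof to Lemma \ref{lem:demi}}\label{app:demi}
\begin{proof}
The argument is a variant of the product-space demiclosedness principles in \cite{Bau}. Write $q=q_k$, $P=I-\nabla H$ and $x_n=Pu_n$, and put
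\[
z_n=(u_n,x_n),\qquad z_n'=(Dx_n,x_n).
\]
These sequences are bounded, and $z_n-z_n'\to0$. Pass to a subsequence along which $x_n\rightharpoonup x$ and $q(z_n-z)\to\mu\in\R$, where $z=(u,x)$. Since $q$ is a bounded quadratic form, for every $w\in V\times V$,
\[
\lim_nq(z_n-w)=\lim_nq(z'_n-w)=\mu+q(z-w).
\]
With \eqref{eq:qP} and \eqref{eq:pc}, this gives
\begin{equation}\label{eq:lim}
\mu+q\big(z-(y,Py)\big)\ge0,\qquad\mu+q\big(z-(Dy,y)\big)\le0\qquad\forall y\in V.
\end{equation}
Take $y=u_j$ in the first inequality and $y=x_j$ in the second, and let $j\to\infty$. We get $2\mu\ge0$ and $2\mu\le0$, so $\mu=0$.

The first inequality with $y=u$ now reads $-(1+k)\|x-Pu\|^2\ge0$, so $x=Pu$. For the second, note that
\begin{equation}\label{eq:qalt}
q_k(Y,X)=2\ip{X}{Y-X}+(1-k)\|Y-X\|^2 .
\end{equation}
Put $e=u-Dx$ and take $y=x-te$ with $t>0$. Then \eqref{eq:lim} and \eqref{eq:qalt} give $\ip{e}{u-D(x-te)-te}\le0$. Letting $t\downarrow0$ gives $e=0$. Thus $u=DPu$.
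\end{proof}

\subsection{Proof to Lemma \ref{lem:descent}}\label{app:descent}
\begin{proof}
The bound $d\le\|r\|$ follows from \eqref{eq:B}. Let $z_t=v+t(u-v)$ and $g(t)=\psi(z_t)$. Since $g'$ is non-decreasing, for $0\le s\le t\le1$ we have
\[
B(z_t,z_s)=\int_s^t\big(g'(\tau)-g'(s)\big)d\tau\le\int_0^1\big(g'(\tau)-g'(0)\big)d\tau=B(u,v).
\]
By \eqref{eq:B} and \eqref{eq:A2}, $\|Qz_t-Qz_s\|\le bd$ and $\|Tz_t-Tz_s\|\le Lbd$.

The function $E=B(\cdot,p)$ is convex and satisfies
\begin{equation}\label{eq:three}
E(x)=E(y)+\ip{Qy-Qp}{x-y}+B(x,y).
\end{equation}
Let $w=(1-b)u+bTv$. Then $w-v=b(Tv-Tu)$ and $(w-v)-(1-b)(u-v)=-bAv$. Applying \eqref{eq:three} to the pairs $(w,v)$, $(u,v)$ and $(v,u)$ gives
\begin{align*}
E(w)&=(1-b)E(u)+bE(v)-b\ip{Qv-Qp}{Av}+B(w,v)-(1-b)B(u,v),\\
E(v)&=E(u)-b\ip{Qu-Qp}{Au}+B(v,u).
\end{align*}
Since $Ap=0$, \eqref{eq:A1} applies to both inner products, and
\[
E(w)\le E(u)-bc\|Av\|^2+B(w,v)-B(u,v)+b\big(B(u,v)+B(v,u)\big).
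\]
Here $B(u,v)=\frac12b^2d^2$, and
\[
B(w,v)\le\tfrac12b^2\|Tv-Tu\|^2\le\tfrac12b^4L^2d^2,\qquad
B(u,v)+B(v,u)=\ip{Qu-Qv}{br}\le b^2d\|r\|.
\]
This proves \eqref{eq:descent} for $a=b$. In general $u^+=(1-\frac ab)u+\frac abw$, and \eqref{eq:descent} follows from the convexity of $E$.
\end{proof}

\subsection{Proof to Lemma \ref{lem:res}}\label{app:res}
\begin{proof}
(1) We have $R_0(u)=r$, and since $T$ is $L$-Lipschitz,
\begin{equation}\label{eq:Rlip}
\|R_s(u)-R_{s'}(u)\|\le\tfrac12|s-s'|\,\|r\| .
\end{equation}
This gives the two-sided bound. Let $0\le s'\le s\le\frac1{16}$ and $\delta=s-s'$. Then $\|R_{s'}(u)\|\le(1+\delta)\|R_s(u)\|$ and $s'(1+\delta)^2\le s'(1+3\delta)\le s$. This gives the monotonicity.

For the rest of the proof put $e=Tv-Tu$ and $r^+=Au^+$. By Lemma \ref{lem:descent},
\begin{equation}\label{eq:e}
u^+=u-ar+ae,\qquad\|e\|\le Lbd\le Lb\|r\|,\qquad\|r^+-r\|\le2La(1+Lb)\|r\|.
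\end{equation}

(2) Let $h=b/L$, $R=R_b(u)$, and $\varphi(t)=T(u-tr)$ for $t\in[0,1]$. Note that $h\le b$, $a+h\le1$, and $R=u-\frac1h\int_0^h\varphi(t)\,dt$. By \eqref{eq:R} and \eqref{eq:e},
\begin{equation}\label{eq:split}
R_b(u^+)=(1-a)R+a(R-r)+ae-I_1-I_2,
\end{equation}
where
\[
I_1=\frac1h\int_0^h\big(T(u^+-tr^+)-\varphi(t+a)\big)dt,\qquad
I_2=\frac1h\int_0^h\big(\varphi(t+a)-\varphi(t)\big)dt .
\]
The two arguments of $T$ in $I_1$ differ by $ae-t(r^+-r)$. Since $Lb\le\frac1{16}$, \eqref{eq:e} gives
\[
\|I_1\|\le La\|e\|+\tfrac b2\|r^+-r\|\le a\big(L^2b+\tfrac{17}{16}Lb\big)\|r\|.
\]
Together with \eqref{eq:Rlip} and $b\le Lb\le L^2b\le\frac1{16}$, this yields
\begin{equation}\label{eq:small}
\|a(R-r)+ae-I_1\|\le\tfrac{a}{16}\big(\tfrac12+1+1+\tfrac{17}{16}\big)\|r\|=\tfrac{57}{256}\,a\|r\|.
\end{equation}

To estimate $I_2$, let $\tilde\varphi(t)=\varphi(\min\{t,b\})$, which equals $\varphi$ on $[0,h]$. By Lemma \ref{lem:descent}, any two values of $\tilde\varphi$ differ by at most $Lbd$. Therefore
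\[
\Big\|\frac1h\int_0^h\big(\tilde\varphi(t+a)-\tilde\varphi(t)\big)dt\Big\|
=\Big\|\frac1h\int_0^a\big(\tilde\varphi(t+h)-\tilde\varphi(t)\big)dt\Big\|\le\frac ah\,Lbd=aL^2d .
\]
For $0\le t\le h$ we have $t+a-b\le at/b$, because $(b-a)(b-t)\ge0$. As $\varphi$ is $L\|r\|$-Lipschitz,
\[
\frac1h\int_0^h\|\varphi(t+a)-\tilde\varphi(t+a)\|\,dt\le L\|r\|\,\frac{ah}{2b}=\frac a2\|r\|.
\]
Hence $\|I_2\|\le aL^2d+\frac a2\|r\|$. Insert this and \eqref{eq:small} into \eqref{eq:split}. By part (1), $(\frac{57}{256}+\frac12)\|r\|\le\frac{185}{248}\|R\|\le\frac34\|R\|$, so
\[
\|R_b(u^+)\|\le\Big(1-\frac a4\Big)\|R\|+\frac a4\cdot4L^2d .
\]
The convexity of the square gives (2).

(3) For $a=b$ we have $u^+=v+be$ and $r^+=(1-b)r-(1-b)e+(Tv-Tu^+)$. Thus
\[
\|r^+\|\le(1-b)\|r\|+(1+Lb)\|e\|\le(1-b)\|r\|+b\cdot\tfrac54Ld,
\]
and we use the convexity of the square again.
\end{proof}

\subsection{Proof to Theorem \ref{thm:main}}\label{app:main}
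\begin{proof}
Write $r_n=Au^n$. For $p\in\Fix(T)$ and $n\ge n_0$, let
\[
\Phi_n(p)=B(u^n,p)+W_n,\qquad
W_n=\begin{cases}
\beta_n\|R_{\beta_n}(u^n)\|^2/(16L^4)&\text{under (S1)},\\
\beta_n\|r_n\|^2/(5L^2)&\text{under (S2)},\\
0&\text{under (S3)}.
\end{cases}
\]
Since $\|r_n\|\le2L\|u^n-p\|$, Lemma \ref{lem:res}(1) and the bounds on $\beta_n$ give $W_n\le\frac12\|u^n-p\|^2$. By \eqref{eq:B},
\begin{equation}\label{eq:Phi}
\tfrac12\|Qu^n-Qp\|^2\le\Phi_n(p)\le\|u^n-p\|^2 .
\end{equation}

\emph{Step 1: descent.} We claim that
\begin{equation}\label{eq:lyap}
\Phi_{n+1}(p)\le\Phi_n(p)-\alpha_n\Big(\frac c4+\kappa\beta_n\Big)\|r_n\|^2 .
\end{equation}
By \eqref{eq:steps}, $\beta_n=0$ can occur only under (S3), and then \eqref{eq:lyap} is trivial. Otherwise use the notation \eqref{eq:one} with $u=u^n$, $a=\alpha_n$, $b=\beta_n$. In all three cases $Lb\le\frac14$, so $\|Av\|\ge(1-2Lb)\|r\|\ge\frac12\|r\|$. By Lemma \ref{lem:descent}, it suffices to show that
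\[
\Delta:=ab\Big(\frac{1-b^2L^2}{2}d^2-bd\|r\|\Big)+W_n-W_{n+1}\ \ge\ \kappa ab\|r\|^2 .
\]

Under (S1), Lemma \ref{lem:res}(1) at $u^+$ gives $W_{n+1}\le b\|R_b(u^+)\|^2/(16L^4)$. By Lemma \ref{lem:res}(2),
\[
\Delta\ge ab\Big(\Big(\frac{1-b^2L^2}{2}-\frac14\Big)d^2-bd\|r\|+\frac{\|R_b(u)\|^2}{64L^4}\Big).
\]
The coefficient of $d^2$ is at least $\frac15$. Moreover,
\[
bd\|r\|\le\frac{d^2}5+\frac54b^2\|r\|^2\le\frac{d^2}5+\frac{5\|r\|^2}{1024L^4},\qquad
\frac{\|R_b(u)\|^2}{64}\ge\frac{31^2\|r\|^2}{64\cdot32^2}\ge\frac{15\|r\|^2}{1024}.
\]
So $\Delta\ge\frac{10}{1024L^4}ab\|r\|^2\ge\kappa ab\|r\|^2$.

Under (S2), we have $bd\|r\|\le\frac5{32}d^2+\frac85b^2\|r\|^2\le\frac5{32}d^2+\frac{\|r\|^2}{10L^2}$. By Lemma \ref{lem:res}(3),
\[
\Delta\ge b^2\Big(\Big(\frac{15}{32}-\frac5{16}\Big)d^2-bd\|r\|+\frac{\|r\|^2}{5L^2}\Big)\ge\frac{b^2\|r\|^2}{10L^2}.
\]

Under (S3), $\psi$ is $m$-strongly convex, so $d\ge\sqrt m\|r\|$ and $b\|r\|\le d/8$. Hence $\Delta\ge ab(\frac{15}{32}-\frac18)d^2\ge\frac m3ab\|r\|^2$. This proves \eqref{eq:lyap}.

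\emph{Step 2: proof of (i).} Summing \eqref{eq:lyap} and using \eqref{eq:Phi} gives the first inequality in \eqref{eq:sum}. Next,
\[
\|Tv^n-p\|\le\|Tu^n-p\|+\tfrac14\|r_n\|\le\tfrac54\|Tu^n-p\|+\tfrac14\|u^n-p\|,
\]
and $\|Tu^n-p\|\le L\sqrt{2\Phi_n(p)}$ by \eqref{eq:A2} and \eqref{eq:Phi}. Since $\frac53\sqrt2\le3$, we obtain
\begin{equation}\label{eq:track}
\|u^{n+1}-p\|\le\Big(1-\frac{3\alpha_n}4\Big)\|u^n-p\|+\frac{3\alpha_n}4\cdot3L\sqrt{\Phi_n(p)} .
\end{equation}
For $n\ge j$ we have $\Phi_n(p)\le\Phi_j(p)\le\|u^j-p\|^2$. The second inequality in \eqref{eq:sum} follows by induction.

\emph{Step 3: proof of (ii).} By (i) and \eqref{eq:steps}, $\{u^n\}$ is bounded and $\liminf\|r_n\|=0$. By relative compactness and the continuity of $T$, a subsequence converges to some $p\in\Fix(T)$. By \eqref{eq:Phi} and \eqref{eq:lyap}, $\Phi_n(p)\to0$. Since $\sum\alpha_n=\infty$, \eqref{eq:track} gives $\limsup_n\|u^n-p\|\le3L\sqrt{\Phi_j(p)}$ for every $j\ge n_0$. Hence $u^n\to p$.

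\emph{Step 4: proof of (iii).} Let $p,p'\in\Fix(T)$ be weak cluster points of $\{u^n\}$. By \eqref{eq:lyap}, $\Phi_n(p)-\Phi_n(p')$ converges. This difference equals $\ip{Qp'-Qp}{u^n}$ plus a constant. Therefore $\ip{Qp'-Qp}{p'-p}=0$. Since $Q$ is $1$-cocoercive, $Qp=Qp'$, and \eqref{eq:A2} gives $p=Tp=Tp'=p'$. So at most one fixed point is a weak cluster point.

Subsequences with $r_n\to0$ exist and are bounded. By demiclosedness, all their weak cluster points are fixed points. Hence they all converge weakly to the same $u^*\in\Fix(T)$.

Finally, let $c>0$ or $\liminf\beta_n>0$. Then $\sum\alpha_n\|r_n\|^2<\infty$ by (i). By \eqref{eq:e}, $\|r_{n+1}\|\le(1+3L\alpha_n)\|r_n\|$, so $\|r_{n+1}\|^2\le\|r_n\|^2+15L^2\alpha_n\|r_n\|^2$. Thus $\|r_n\|$ converges, and its limit is $\liminf\|r_n\|=0$.
\end{proof}

\subsection{Proofs to Theorems \ref{thm:hqs} and \ref{thm:fbs}}\label{app:pnp}
\begin{proof}[Proof of Theorem \ref{thm:hqs}]
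Let $H$ be the Moreau envelope of $G/\beta$. Lemmas \ref{lem:comp} and \ref{lem:demi} apply with $\ell=1$, for every $k\in[0,1]$. It remains to check the step size conditions of Theorem \ref{thm:main}. Condition (a) gives (S1) for large $n$, and (b) is (S2).

Condition (c) gives (S3) for large $n$, provided that $Q$ is strongly monotone. For $k<1$ this is part of Lemma \ref{lem:comp}. Let $k=1$ and let $\nabla G$ be $\ell_G$-Lipschitz. Then $Q=\Prox_{G/\beta}$ is the inverse of $I+\nabla G/\beta$, which is $m$-cocoercive with $m=\beta/(\beta+\ell_G)$. So $Q$ is $m$-strongly monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fbs}]
Let $H=\lambda G$ and $\ell=\lambda/\gamma$. By \eqref{eq:new}, $(1+k)\ell\le2$, so Lemmas \ref{lem:comp} and \ref{lem:demi} apply. Conditions (a) and (b) are treated as above. Under (c$'$) we have $k\ell<1$, since $k\ell\le\min\{\frac{2k}{1+k},\frac\lambda\gamma\}$. So $Q$ is strongly monotone, and (S3) holds for large $n$.
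\end{proof}

\subsection{Proof to Corollary \ref{cor:linear}}\label{app:linear}
\begin{proof}
The graph of $A$ is a finite union of polyhedra, and $A^{-1}(0)\neq\emptyset$. By Robinson's theorem on polyhedral multifunctions \cite{Rob81}, there are $\varepsilon>0$ and $M\ge1$ such that $\dist(u,\Fix(T))\le M\|Au\|$ whenever $\|Au\|\le\varepsilon$. We know that $u^n\to u^*\in\Fix(T)$, so $r_n\to0$.

Let $\Phi_n^*=\inf_{p\in\Fix(T)}\Phi_n(p)$. By \eqref{eq:Phi}, $\Phi_n^*\le M^2\|r_n\|^2$ for large $n$. By \eqref{eq:lyap},
\[
0\le\Phi_{n+1}^*\le\Phi_n^*-\kappa b^2\|r_n\|^2\le\big(1-\kappa b^2/M^2\big)\Phi_n^* .
\]
Hence $\Phi_n^*$ and $\|r_n\|^2\le\Phi^*_n/(\kappa b^2)$ decay geometrically. Since $\|u^{n+1}-u^n\|\le\|r_n\|$ by \eqref{eq:e}, so does $\|u^n-u^*\|$.
\end{proof}

\subsection{Proof to Theorem \ref{thm:converse}}\label{app:converse}
\begin{proof}
In each part, the first statement implies the second by \eqref{eq:sum}. Starting indices $j<n_0$ cause no difficulty, because each of the first $n_0$ steps is a Lipschitz mapping that fixes $p$. The second statement contains the third. It remains to find an unstable least-squares problem when $D$ is not $k$-pseudo-contractive, where $k=1$ in part (1).

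\emph{Step 1: a bad Jacobian.} By Rademacher's theorem, the Jacobian $J(x)$ of $D$ exists almost everywhere. We claim that $q_k(J(x)y,y)>0$ for some point of differentiability $x$ and some $y$. Suppose not, and fix $y$. The set $\mathcal Y=\{Y:q_k(Y,y)\le0\}$ is closed and convex by \eqref{eq:qalt}. By Fubini's theorem, for almost every $x$,
\[
D(x+y)-D(x)=\int_0^1J(x+ty)y\,dt\in\mathcal Y .
\]
By continuity, $D(x+y)-D(x)\in\mathcal Y$ for all $x$. As $y$ was arbitrary, this is \eqref{eq:pc}, a contradiction.

\emph{Step 2: the fidelity term.} Fix such $x$ and $y$, and write $J=J(x)$. Choose $\sigma>1$ so close to $1$ that $z=Jy/\sigma$ satisfies $q_k(z,y)>0$. With $g=z-y$, this says
\[
2\ip zg>(1+k)\|g\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $z^\perp$, and put $S=gg^{\mathrm T}/\ip zg+\varepsilon\Pi$. For small $\varepsilon>0$, $S$ is symmetric positive definite, $\|S\|<\frac2{1+k}$, and $Sz=g$. Let $p=Dx$ and
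\[
H(u)=\ip{p-x}{u}+\tfrac12\ip{S(u-p)}{u-p},\qquad Pu=u-\nabla H(u)=x+(I-S)(u-p).
\]
In part (2) take $G=H/\lambda$. Then $P=I-\lambda\nabla G$, and the Hessian of $G$ has norm less than $1/\gamma$. In part (1) we have $\|S\|<1$, and $P=\Prox_{G/\beta}$ for
\[
G(w)=\beta\ip{p-x}{w}+\tfrac\beta2\big\langle\big((I-S)^{-1}-I\big)(w-x),\,w-x\big\rangle .
\]
In both cases $G$ is a strongly convex quadratic. Up to an additive constant, it equals $\frac12\|K\cdot-f\|^2$, where $K$ is the square root of its Hessian. The mapping $T=D\circ P$ fixes $p$ and is differentiable there, with Jacobian $M=J(I-S)$. Moreover $Mz=Jy=\sigma z$ and $z\neq0$.

\emph{Step 3: instability.} We use a quadratic Chetaev function. Let $N=M-I$. Choose $\mu\in(0,\sigma-1)$ such that no two eigenvalues of $N-\mu I$, equal or not, add up to zero. Then the Lyapunov equation $(N-\mu I)^{\mathrm T}X+X(N-\mu I)=I$ has a symmetric solution $X$. The form $\chi(\xi)=\ip{X\xi}{\xi}$ satisfies
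\[
2\ip{X\xi}{N\xi}=2\mu\chi(\xi)+\|\xi\|^2 .
\]
Taking $\xi=z$ gives $2(\sigma-1-\mu)\chi(z)=\|z\|^2$, so $\chi(z)>0$.

For $\xi_n=u^n-p$, the process \eqref{eq:ish} reads
\[
\xi_{n+1}=\xi_n+\alpha_n(N\xi_n+\eta_n),\qquad\eta_n=(Tu^n-p-M\xi_n)+(Tv^n-Tu^n).
\]
The first bracket is $o(\|\xi_n\|)$ as $\xi_n\to0$, and the second is $O(\beta_n\|\xi_n\|)$ because $T$ is Lipschitz. Since $\alpha_n\le\beta_n\to0$, there are $\rho>0$ and $j$ such that, whenever $n\ge j$ and $\|\xi_n\|\le\rho$,
\[
\chi(\xi_{n+1})-\chi(\xi_n)=\alpha_n\Big(2\mu\chi(\xi_n)+\|\xi_n\|^2+2\ip{X\xi_n}{\eta_n}+\alpha_n\chi(N\xi_n+\eta_n)\Big)\ge2\mu\alpha_n\chi(\xi_n).
\]
Start at index $j$ from $u^j=p+tz$, with $t>0$ arbitrarily small. If $\|\xi_n\|\le\rho$ for all $n\ge j$, then $\chi(\xi_n)\to\infty$ because $\sum\alpha_n=\infty$. This is impossible for a bounded sequence. Hence $p$ is not stable.
\end{proof}

\end{document}
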